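\documentclass[english]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hQ}{\widehat{Q}}

\begin{document}

\title{A Short Analysis of Best Policy Identification in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Taupin, Jedra and Prouti\`ere for their algorithm GSS. In a discounted linear Markov Decision Process with dimension $d$ and gap $\Delta$, GSS stops after $\tilde{\mathcal O}\big(\frac{d(1-\gamma)^{-4}}{(\Delta+\varepsilon)^2}(\log\frac1\delta+d)\big)$ calls to a generative model on average, for every $\delta$. We obtain their bound, logarithms included, for the same algorithm and threshold. The proof consists of one Bellman residual lemma and two scalar Chernoff bounds over a common net. It uses neither martingales nor matrix concentration. The original proof tacitly assumes that the estimated value function is that of a true MDP. Our proof of the bound does not. For the accompanying PAC guarantee, a two-action example shows that this assumption cannot simply be dropped. We prove the guarantee under the assumption, and also without it after a one-factor correction of the threshold that preserves the bound. The proof carries over to episodic linear MDPs.
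\end{abstract}

\section{Introduction}

In best policy identification, a learner queries an unknown Markov Decision Process (MDP) until it can name an $\varepsilon$-optimal policy with confidence $1-\delta$. When rewards and transitions are linear in $d$ known features, the number of queries need not depend on the number of states or actions. Taupin, Jedra and Prouti\`ere \cite{TJP} proposed the G-Sampling-and-Stop algorithm (GSS) for this setting. Their main result \cite[Theorem 3]{TJP} is that its stopping time satisfies
\begin{equation}\label{eq:main}
\E[\tau]\le c_1\frac{d(1-\gamma)^{-4}}{(\Delta(\cM)+\varepsilon)^2}\left(\log\frac{c_2}{\delta}+d\log\left(c_3\frac{d^2(1-\gamma)^{-4}}{(\Delta(\cM)+\varepsilon)^2}\right)\right),
\end{equation}
where $\gamma$ is the discount factor, $\Delta(\cM)$ is the gap of the MDP $\cM$, and $c_1,c_2,c_3$ are universal. Their analysis uses the matrix Bernstein inequality for the sampled features, and a self-normalized martingale inequality with a cover of value functions for the estimators. A chain of perturbation and optimization lemmas then ties these estimates to a relaxed information-theoretic lower bound.

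\medskip
Three observations remove most of this work. First, after taking a square root, the stopping rule just compares the estimated gap with a bound on a Bellman residual. Second, GSS never adapts its queries, so conditioning on them leaves a regression with independent noise. Third, the two probabilistic estimates are homogeneous statements about the same $d$-dimensional space of functions, so one net of its unit sphere serves for both. Controlling the sampled features through this net takes about $d^2$ samples, against about $d$ with matrix concentration, but \eqref{eq:main} already allows for $d^2$. This leads to the following results.

\begin{enumerate}
\item We prove \eqref{eq:main} for GSS as it stands, with explicit constants (Theorem \ref{thm:complexity}). Apart from elementary facts, we use only the Kiefer--Wolfowitz theorem, Hoeffding's lemma and Brouwer's theorem. The last one shows that the estimated Bellman equation has a solution, which \cite{TJP} takes for granted.

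\item We prove correctness in a few lines (Theorem \ref{thm:correct}). Here a qualification is unavoidable. The proof of \cite[Theorem 2]{TJP} treats the estimated value function as the optimal value function of some linear MDP, and without this hypothesis that theorem is false (Proposition \ref{prop:example}). We recover it under the hypothesis. We also show that one data-dependent factor in the threshold gives an algorithm that is PAC with no hypothesis and still satisfies \eqref{eq:main}.

\item We deduce the corresponding results for a finite horizon (Theorem \ref{thm:episodic}).
\end{enumerate}

\medskip
Section 2 discusses earlier work and Section 3 fixes the notation. Sections 4 and 5 treat discounted MDPs, and Section 6 episodic ones. Appendices A to D contain the whole proof of \eqref{eq:main}, and Appendix E contains the example.

\section{Related Work}

We know of no proof of \eqref{eq:main} for GSS other than that of \cite{TJP}. All our references to that work concern the arXiv text of August 2022; we have not examined its later conference version. The individual tools that we use are classical.

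\medskip
{\bf Episodic linear MDPs.} Jin et al.\ \cite{Jin} combine a cover of value functions with the self-normalized inequality of \cite{APS}, and \cite{TJP} follows this route. We keep the idea of a cover. With a generative model and a budget fixed in advance, least-squares value iteration on an optimal design is analyzed by fixed-design regression in \cite{WAS,AJKS}. There each step has its own data, and neither a fixed point nor a stopping time is involved.

\medskip
{\bf Discounted linear MDPs.} Cui and Yang \cite{CY} study plug-in models. They point out that, without anchor states, the estimated kernel can have negative entries and optimal values can fail to exist. Kitamura et al.\ \cite{Kit} obtain the better worst-case rate $\tilde{\mathcal O}(d^2(1-\gamma)^{-3}\varepsilon^{-2})$ for small $\varepsilon$, with a different, variance-weighted algorithm. Their bound does not adapt to the gap, so it does not imply \eqref{eq:main}.

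\medskip
{\bf Proof techniques.} Bounding the loss of a greedy policy by a Bellman residual goes back to Williams and Baird \cite{WB}, and a stopping rule in this spirit appears in \cite{TDK} for tabular average-reward MDPs. The way the gap enters Lemma \ref{lem:gap}(ii) is taken from \cite[Lemma 6]{TJP}. Linearizing a quadratic form with an auxiliary Gaussian vector is the method of Hsu, Kakade and Zhang \cite{HKZ}. Net arguments for sample covariance matrices are standard \cite{Ver}. De Farias and Van Roy \cite{FVR} use Brouwer's theorem to find fixed points of approximate value iteration.

\section{Models and Objectives}

\subsection{Discounted linear MDPs}

The model is that of \cite{TJP}. The state and action sets $\cS$ and $\cA$ are finite, with $|\cA|\ge2$. Each pair $x=(s,a)$ has a known feature $\phi(x)\in\R^d$ with $\|\phi(x)\|_2\le1$, and the features span $\R^d$. A query at $x$ returns a reward in $[0,1]$ with mean $r(x)$ and a next state with law $p(x,\cdot)$, where
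\[
r(x)=\phi(x)^\top\theta,\qquad p(x,s')=\phi(x)^\top\mu(s'),\qquad
\|\theta\|_2\le\sqrt d,\qquad \Big\|\sum_{s'}|\mu(s')|\Big\|_2\le\sqrt d .
\]
The absolute value is taken coordinatewise. We fix $\gamma\in(0,1)$ and put $L=(1-\gamma)^{-1}$. A norm without a subscript is always the supremum norm.

For $Q:\cS\times\cA\to\R$, define
\[
V_Q(s)=\max_aQ(s,a),\qquad (\cT Q)(x)=r(x)+\gamma\sum_{s'}p(x,s')V_Q(s').
\]
We write $V^\pi,Q^\pi$ for the value functions of a policy $\pi:\cS\to\cA$, and $V^\star,Q^\star$ for those of an optimal policy $\pi^\star$. They take values in $[0,L]$. The \emph{gap} $\Delta(Q)$ is the minimum over $s$ of the difference between the two largest entries of $Q(s,\cdot)$, counted with multiplicity. The gap of the MDP is $\Delta(\cM)=\Delta(Q^\star)\le L$.

Let $\cF=\{x\mapsto\phi(x)^\top\xi:\xi\in\R^d\}$ and $\Sph=\{f\in\cF:\|f\|=1\}$. For each integer $t\ge1$, fix a maximal $\frac1{2t}$-separated subset $\cN_t$ of $\Sph$. Every point of $\Sph$ is within $\frac1{2t}$ of $\cN_t$. The open balls of radius $\frac1{4t}$ around its points are disjoint and lie in a ball of radius $1+\frac1{4t}$. Comparing volumes gives
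\begin{equation}\label{eq:net}
|\cN_t|+1\le(1+4t)^d+1\le(6t)^d .
\end{equation}

\subsection{Best policy identification}

A policy $\pi$ is \emph{$\varepsilon$-optimal} if $\|V^\star-V^\pi\|\le\varepsilon$. An algorithm is \emph{$(\varepsilon,\delta)$-PAC} if it stops almost surely and returns such a policy with probability at least $1-\delta$. We take $\delta\in(0,1)$ and $0\le\varepsilon\le L$, since all policies are $L$-optimal. We assume $\Delta(\cM)+\varepsilon>0$, which allows $\varepsilon=0$ when the optimal policy is unique. Set
\[
\delta_t=\frac{\delta}{\zeta(2)t^2},\qquad b_t=1+2\log\frac1{\delta_t}+d\log(8e^4dt^2),
\]
so that $\sum_{t\ge1}\delta_t=\delta$. The threshold $\beta(\delta,t)$ of \cite{TJP} equals $\frac{12}5b_t$.

\section{Gap Bounds}

The next lemma is all the MDP theory that we need. It concerns an arbitrary function $Q$, so no estimated model appears in it. Its proof is in Appendix \ref{app:gap}.

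\begin{lemma}\label{lem:gap}
Let $Q:\cS\times\cA\to\R$ satisfy $\|Q-\cT Q\|\le\eta$, and let $\pi$ be greedy for $Q$. Then:
\begin{itemize}
\item[(i)] $\Delta(Q)\ge\Delta(\cM)-2L\eta$;
\item[(ii)] if $\Delta(Q)+\varepsilon\ge2L\eta$, then $\pi$ is $\varepsilon$-optimal.
\end{itemize}
\end{lemma}

\section{The GSS Algorithm}

We recall the components of GSS, each with the one fact about it that the proof uses.

\subsection{Sampling rule}

For a distribution $\omega$ on $\cS\times\cA$, let $\Lambda(\omega)=\sum_x\omega_x\phi(x)\phi(x)^\top$ and $\sigma(\omega)=\max_x\phi(x)^\top\Lambda(\omega)^{-1}\phi(x)$, with $\sigma(\omega)=\infty$ if $\Lambda(\omega)$ is singular. Since $\phi^\top\Lambda^{-1}\phi=\max_{\xi\ne0}(\phi^\top\xi)^2/\xi^\top\Lambda\xi$, we have
\begin{equation}\label{eq:sigma}
\frac1{\sigma(\omega)}=\min_{f\in\Sph}\sum_x\omega_xf(x)^2 .
\end{equation}
The Kiefer--Wolfowitz theorem \cite{KW} states that $\min_\omega\sigma(\omega)=d$ for any finite family of features spanning $\R^d$. GSS draws $x_1,x_2,\dots$ independently from a minimizer $\omega^\star$. The query at $x_\ell$ returns a reward $r_\ell$ and a state $s'_\ell$. For the analysis, we let this sequence continue after the algorithm stops. Let $\omega_t$ be the empirical distribution of $x_1,\dots,x_t$.

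\begin{prop}\label{prop:design}
If $t\ge4db_t$, then $\PP[\sigma(\omega_t)\le8d]\ge1-\delta_t$.
\end{prop}

\subsection{Least-squares estimators}

Let $\Phi_t$ be the $t\times d$ matrix with rows $\phi(x_\ell)^\top$, and let $G_t=\Phi_t^\top\Phi_t+\frac1dI_d$. GSS uses the ridge estimates
\[
\hat\theta_t=G_t^{-1}\sum_{\ell\le t}\phi(x_\ell)r_\ell,\qquad
\hat\mu_t(s)=G_t^{-1}\sum_{\ell\le t}\phi(x_\ell)1_{\{s'_\ell=s\}} .
\]
The Bellman operator of the resulting model is
\[
(\hT_tQ)(x)=\phi(x)^\top G_t^{-1}\sum_{\ell\le t}\phi(x_\ell)\big(r_\ell+\gamma V_Q(s'_\ell)\big).
\]
It is continuous and takes values in $\cF$. We compare it with $\cT$ on the whole of $\cF$.

\begin{prop}\label{prop:lse}
Let $t\ge1$ and $\rho_t=\sqrt{2\sigma(\omega_t)b_t/t}$. With probability at least $1-\delta_t$,
\begin{equation}\label{eq:lse}
\|\hT_tQ-\cT Q\|\le\rho_t\,(1+\gamma\|Q\|)\qquad\text{for all }Q\in\cF .
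\end{equation}
\end{prop}

Propositions \ref{prop:design} and \ref{prop:lse} are proved in Appendices \ref{app:design} and \ref{app:lse}.

\subsection{Stopping and decision rules}

The optimal Q function of the estimated model is a solution $\hQ_t$ of $\hT_tQ=Q$, and its optimal policy $\hat\pi_t$ is greedy for $\hQ_t$. The estimated transitions need not be probabilities, so there may be several solutions or none. We allow any measurable choice among the solutions. If there is none, the algorithm does not stop in that round.

GSS stops as soon as
\[
Z(t)=\frac{3t\,(\Delta(\hQ_t)+\varepsilon)^2}{10L^4\sigma(\omega_t)}
\]
exceeds $\frac{12}5b_t$, and it then returns $\hat\pi_t$. Taking square roots, its stopping time is
\[
\tau=\inf\big\{t\ge1:\Delta(\hQ_t)+\varepsilon>2L^2\rho_t\big\}.
\]
One factor $L$ here stands for the size of $\hQ_t$. Using the actual size when it is larger gives the \emph{safeguarded} stopping time
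\[
\bar\tau=\inf\big\{t\ge1:\Delta(\hQ_t)+\varepsilon>2LL_t\rho_t\big\},\qquad L_t=\max\{L,\|\hQ_t\|\}.
\]
Clearly $\tau\le\bar\tau$, with equality if $\|\hQ_\tau\|\le L$. Since $1+\gamma L_t\le L_t$, inequality \eqref{eq:lse} implies
\begin{equation}\label{eq:residual}
\|\hQ_t-\cT\hQ_t\|\le L_t\rho_t .
\end{equation}

\subsection{Performance analysis}

Call round $t$ \emph{regular} if $V_{\hQ_t}=V_Q$ for some $Q\in\cF$ with $\|Q\|\le L$. This holds whenever $V_{\hQ_t}$ is the optimal value function of some linear MDP with features $\phi$, which is tacitly assumed for every $t$ in \cite[Appendix C.1]{TJP}.

\begin{thm}\label{thm:correct}
With probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item[(i)] if $\tau<\infty$ and round $\tau$ is regular, then $\hat\pi_\tau$ is $\varepsilon$-optimal;
\item[(ii)] if $\bar\tau<\infty$, then $\hat\pi_{\bar\tau}$ is $\varepsilon$-optimal.
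\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:correct}]
With probability at least $1-\delta$, \eqref{eq:lse} holds for all $t$. Then (ii) follows from \eqref{eq:residual} and Lemma \ref{lem:gap}(ii). For (i), note that $\hT_tQ$ and $\cT Q$ depend on $Q$ only through $V_Q$. In a regular round, \eqref{eq:lse} therefore gives $\|\hQ_t-\cT\hQ_t\|\le(1+\gamma L)\rho_t=L\rho_t$, and Lemma \ref{lem:gap}(ii) applies again.
\end{proof}

The main theorem needs no regularity. Its proof is in Appendix \ref{app:complexity}.

\begin{thm}\label{thm:complexity}
The bound \eqref{eq:main} holds for both $\tau$ and $\bar\tau$, with $c_1=c_3=2^{14}$ and $c_2=3$.
\end{thm}

In particular, safeguarded GSS stops almost surely and is $(\varepsilon,\delta)$-PAC. The next statement, proved in Appendix \ref{app:example}, explains why regularity appears in Theorem \ref{thm:correct}(i).

\begin{prop}\label{prop:example}
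There is a discounted linear MDP with one state, two actions and $d=2$ on which GSS, run with $\varepsilon=1/4$ and $\delta=2^{-20}$, returns a policy that is not $\varepsilon$-optimal with probability at least $2\delta$.
\end{prop}

\section{Episodic Linear MDPs}

Now let the horizon be $H$, with no discount. Each step $h\le H$ has its own parameters $\theta_h,\mu_h$ as in Section 3, and hence its own operator $\cT_h$, defined with $\gamma=1$. For $Q=(Q_1,\dots,Q_H)$, put $Q_{H+1}=0$ and $\Delta(Q)=\min_{h\le H}\Delta(Q_h)$. Again $\Delta(\cM)=\Delta(Q^\star)$. Policies are judged by their value at step $1$, and $0\le\varepsilon\le H$.

In round $t$, the algorithm GSS-E of \cite{TJP} draws $x_t$ from $\omega^\star$ and queries it at every step. It forms $\hT_{t,h}$ from the data of step $h$ and computes $\hQ_{t,h}=\hT_{t,h}\hQ_{t,h+1}$ backwards. Define $\delta_t$, $b_t$ and $\rho_t$ with $\delta/H$ in place of $\delta$. The stopping time of GSS-E is then the time $\tau$ above with $L=H$. We define $\bar\tau$ using $L_t=\max\{H,\,1+\max_{h\le H}\|\hQ_{t,h+1}\|\}$. Round $t$ is regular if, for each $h\ge2$, we have $V_{\hQ_{t,h}}=V_Q$ for some $Q\in\cF$ with $\|Q\|\le H-1$.

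\begin{thm}\label{thm:episodic}
Theorem \ref{thm:correct} holds for GSS-E. So does Theorem \ref{thm:complexity}, with $(1-\gamma)^{-1}$ replaced by $H$ and $\delta$ by $\delta/H$ in \eqref{eq:main}.
\end{thm}

The extra $\log H$ is absorbed by the second logarithm in \eqref{eq:main}, so this is the rate of \cite[Theorem 5]{TJP}. The proof is in Appendix \ref{app:complexity}.

\appendix

\section{Gap Bounds}\label{app:gap}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Define $\cT^\pi$ like $\cT$, with the maximum over actions replaced by evaluation at $\pi(s')$. The operators $\cT$ and $\cT^\pi$ are $\gamma$-contractions with fixed points $Q^\star$ and $Q^\pi$. They agree at $Q$, so each moves $Q$ by at most $\eta$. Hence
\begin{equation}\label{eq:close}
\|Q-Q^\star\|\le L\eta,\qquad\|Q-Q^\pi\|\le L\eta .
\end{equation}
The largest and second largest entries of a vector are $1$-Lipschitz in the supremum norm, which gives (i).

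For (ii), let $s$ maximize $V^\star-V^\pi$, and assume that the maximum $m$ is positive. Then $\pi(s)\ne\pi^\star(s)$, since otherwise the Bellman equations would give $m\le\gamma m$. By \eqref{eq:close},
\[
m=Q^\star(s,\pi^\star(s))-Q^\pi(s,\pi(s))\le Q(s,\pi^\star(s))-Q(s,\pi(s))+2L\eta\le2L\eta-\Delta(Q)\le\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}
Although we do not need it, the relaxation of the lower bound in \cite[Theorem 1]{TJP} also follows. Let $\cM'$ be a linear MDP with the same features and Bellman operator $\cT'$, in which $\pi^\star$ is not $\varepsilon$-optimal. Put $f=Q^\star-\cT'Q^\star\in\cF$. Lemma \ref{lem:gap}(ii), applied in $\cM'$, gives $2L\|f\|>\Delta(\cM)+\varepsilon$. Now $f(x)$ is the difference between the means, in the two models, of the reward plus $\gamma V^\star(s')$, a variable in $[0,L]$. By Pinsker's inequality, the divergence $\mathrm{KL}(x)$ between the two laws of a query at $x$ is at least $2f(x)^2/L^2$. By \eqref{eq:sigma},
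\[
\sum_x\omega_x\mathrm{KL}(x)\ge\frac{(\Delta(\cM)+\varepsilon)^2}{2L^4\sigma(\omega)} .
\]
This is that theorem, with the constant $2$ in place of $10/3$.
\end{remark}

\section{Sampling Rule}\label{app:design}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Fix $f\in\cN_t$. The variables $f(x_\ell)^2$ are independent and lie in $[0,1]$. Their mean is at least $1/d$, by \eqref{eq:sigma} and $\sigma(\omega^\star)=d$. Since $e^{-u}\le1-u/2$ on $[0,1]$, Markov's inequality gives
\[
\PP\Big[\sum_{\ell\le t}f(x_\ell)^2\le\frac t{4d}\Big]\le e^{t/(4d)}\Big(1-\frac1{2d}\Big)^t\le e^{-t/(4d)}\le e^{-b_t}\le\frac{\delta_t}{(6t)^d}.
\]
By \eqref{eq:net}, with probability at least $1-\delta_t$ the sum exceeds $t/(4d)$ for all $f\in\cN_t$. Moving $f$ by at most $\frac1{2t}$ within $\Sph$ changes the sum by at most $1$. As $t\ge4db_t\ge8d$, the sum is then at least $t/(8d)$ on all of $\Sph$. By \eqref{eq:sigma}, this means $\sigma(\omega_t)\le8d$.
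\end{proof}

\section{Least-Squares Estimation}\label{app:lse}

We use Hoeffding's lemma \cite{Hoe}: if $W\in[-1,1]$, then $\E e^{u(W-\E W)}\le e^{u^2/2}$ for all real $u$.

\begin{proof}[Proof of Proposition \ref{prop:lse}]
Condition on $x_1,\dots,x_t$. The observations $(r_\ell,s'_\ell)$ are then independent, and we may assume $\sigma(\omega_t)<\infty$. Let $\Pi$ be the orthogonal projection of $\R^t$ onto the column space of $\Phi_t$, which has dimension $d$.

A \emph{target} is one of the functions $y(r,s')=r$ or $y(r,s')=V_f(s')$ with $f\in\Sph$. A target takes values in $[-1,1]$. Its mean at $x$ is $\phi(x)^\top\xi_y$, where $\xi_y$ is $\theta$ or $\sum_{s'}\mu(s')V_f(s')$. In both cases $\|\xi_y\|_2^2\le d$. Define the noise vector and the regression error by
\[
X_y=\big(y(r_\ell,s'_\ell)-\phi(x_\ell)^\top\xi_y\big)_{\ell\le t},\qquad
e_y(x)=\phi(x)^\top\Big(G_t^{-1}\sum_{\ell\le t}\phi(x_\ell)y(r_\ell,s'_\ell)-\xi_y\Big).
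\]
Any $Q\in\cF$ equals $\|Q\|f$ for some $f\in\Sph$. Then $V_Q=\|Q\|V_f$, so
\[
\hT_tQ-\cT Q=e_r+\gamma\|Q\|\,e_{V_f}.
\]
It thus suffices to show that $\|e_y\|\le\rho_t$ for all targets at once.

\medskip
\emph{(i) Reduction to the projected noise.} With $z=G_t^{-1}\phi(x)$, we have $e_y(x)=\langle\Phi_tz,\Pi X_y\rangle-\frac1d\langle z,\xi_y\rangle$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
e_y(x)^2\le\Big(\|\Phi_tz\|_2^2+\frac{\|z\|_2^2}d\Big)\Big(\|\Pi X_y\|_2^2+\frac{\|\xi_y\|_2^2}d\Big)\le\frac{\sigma(\omega_t)}t\big(\|\Pi X_y\|_2^2+1\big),
\end{equation}
because the first factor equals $\phi(x)^\top G_t^{-1}\phi(x)$ and $G_t\succeq t\Lambda(\omega_t)$.

\medskip
\emph{(ii) One target.} Let $g$ be an independent standard Gaussian vector in $\R^t$. Then
\[
\E\,e^{\|\Pi X_y\|_2^2/4}=\E\,e^{\langle\Pi g,X_y\rangle/\sqrt2}\le\E\,e^{\|\Pi g\|_2^2/4}=2^{d/2}.
\]
The equalities are Gaussian integrals. The inequality is Hoeffding's lemma, applied for fixed $g$ to the independent coordinates of $X_y$.

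\medskip
\emph{(iii) All targets.} Apply Markov's inequality to the reward target and to the targets $V_f$ with $f\in\cN_t$. By \eqref{eq:net}, with probability at least $1-\delta_t$ they all satisfy
\[
\|\Pi X_y\|_2^2\le4\log\frac{2^{d/2}(6t)^d}{\delta_t}=4\log\frac1{\delta_t}+2d\log(72t^2).
\]
Every target $y$ is uniformly within $\frac1{2t}$ of one of these, say $y'$. The entries of $X_y-X_{y'}$ are at most $1/t$ in absolute value, and those of $X_y+X_{y'}$ at most $4$. Hence
\[
\|\Pi X_y\|_2^2-\|\Pi X_{y'}\|_2^2\le\|X_y-X_{y'}\|_2\,\|X_y+X_{y'}\|_2\le4 .
\]
So every target satisfies
\[
\|\Pi X_y\|_2^2+1\le5+4\log\frac1{\delta_t}+2d\log(72t^2)\le2b_t,
\]
where the last step uses $2d\log(e^4d/9)\ge3$. Now \eqref{eq:cs} gives $\|e_y\|\le\rho_t$.
\end{proof}

\section{Sample Complexity Analysis}\label{app:complexity}

\subsection{Proof of Theorem \ref{thm:complexity}}

Since $\tau\le\bar\tau$, it is enough to bound $\E[\bar\tau]$. Put $D=\Delta(\cM)+\varepsilon\le2L$ and $K=2^{10}dL^4/D^2\ge2^8d$. Fix $t$ with $t>Kb_t$. By Propositions \ref{prop:design} and \ref{prop:lse}, with probability at least $1-2\delta_t$ we have both \eqref{eq:lse} and
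\[
\rho_t\le\sqrt{\frac{16db_t}t}<\frac D{8L^2}\le\frac1{2L}.
\]
We show that $\bar\tau\le t$ on this event.

\medskip
\emph{(i) The estimate exists and $L_t\le2L$.} Let $Q\in\cF$ and $m=\max\{2L,\|Q\|\}$. Since $\|\cT Q\|\le1+\gamma\|Q\|$, inequality \eqref{eq:lse} gives
\[
\|\hT_tQ\|\le(1+\rho_t)(1+\gamma m)\le\Big(1+\frac1{2L}\Big)\Big(1-\frac1{2L}\Big)m<m .
\]
So $\hT_t$ maps the closed ball of radius $2L$ in $\cF$ into itself and has no fixed point outside it. By Brouwer's theorem, a continuous self-map of a closed ball in finite dimension has a fixed point. Thus $\hQ_t$ exists, and $L_t\le2L$ whichever solution is chosen.

\medskip
\emph{(ii) The stopping condition holds.} By \eqref{eq:residual} and Lemma \ref{lem:gap}(i),
\[
\Delta(\hQ_t)+\varepsilon\ge D-4L^2\rho_t>4L^2\rho_t\ge2LL_t\rho_t .
\]
Therefore $\PP[\bar\tau>t]\le2\delta_t$ whenever $t>Kb_t$.

\medskip
\emph{(iii) Summation.} We have $b_t\le b_1+6d\log t$ and $\log t<\frac t{12Kd}+\log(12Kd)$. Hence $t>Kb_t$ for all $t\ge t_0=2Kb_1+12Kd\log(12Kd)$. Also $b_1\le2\log(3/\delta)+d\log(12Kd)$. It follows that
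\[
\E[\bar\tau]=\sum_{t\ge0}\PP[\bar\tau>t]\le t_0+1+2\delta\le16K\Big(\log\frac3\delta+d\log(16Kd)\Big).
\]
This is \eqref{eq:main} with the stated constants. \qed

\subsection{Proof of Theorem \ref{thm:episodic}}

Lemma \ref{lem:gap} holds with $L=H$ whenever $\|Q_h-\cT_hQ_{h+1}\|\le\eta$ for all $h$. Indeed, backward induction gives \eqref{eq:close} at every step, and hence part (i). For part (ii), choose a maximizer $(h,s)$ of $V_h^\star(s)-V_h^\pi(s)$ with $h$ as large as possible. If the maximum is positive, then $\pi_h(s)\ne\pi_h^\star(s)$, since otherwise it would be attained at step $h+1$ too. The last display of the proof then applies at step $h$.

The proof of Proposition \ref{prop:lse} does not use $\gamma<1$. We apply it at each step. With probability at least $1-H\delta_t$,
\[
\|\hT_{t,h}Q-\cT_hQ\|\le\rho_t(1+\|Q\|)\qquad\text{for all }h\le H\text{ and }Q\in\cF,
\]
and now $\sum_tH\delta_t=\delta$. On this event, each residual $\|\hQ_{t,h}-\cT_h\hQ_{t,h+1}\|$ is at most $L_t\rho_t$, and at most $H\rho_t$ in a regular round. Correctness follows as in Theorem \ref{thm:correct}.

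On the same event, $\|\hQ_{t,h}\|\le(1+\rho_t)(1+\|\hQ_{t,h+1}\|)$. So $\rho_t\le\frac1{2H}$ implies $L_t\le H(1+\rho_t)^H\le2H$. This replaces step (i) of the previous proof. Steps (ii) and (iii) apply with failure probability $2H\delta_t$, whose sum over $t$ is again $2\delta$. \qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

Take one state and two actions, with
\[
\phi(1)=\tfrac1{\sqrt2}\big(1,\tfrac12\big),\qquad\phi(2)=\tfrac1{\sqrt2}(1,1),\qquad
\mu=\sqrt2\,(1,0),\qquad\theta=\sqrt2\,\big(\tfrac34,-\tfrac12\big).
\]
Let the rewards be Bernoulli; their means are $1/2$ and $1/4$. The assumptions of Section 3 hold, and playing action $2$ loses $L/4>\varepsilon$. Here $\sigma(\omega)=\max_a1/\omega_a$, so $\omega^\star$ is uniform.

Consider the event that the first eight draws are action $1$, the ninth is action $2$, and all nine rewards equal $1$. Its probability is $2^{-9}\cdot2^{-8}\cdot2^{-2}=2\delta$. On this event $\sigma(\omega_t)=\infty$ for $t\le8$, so GSS does not stop before round $9$. In that round,
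\[
G_9=\frac12\begin{pmatrix}10&5\\5&4\end{pmatrix},\qquad\hat\theta_9=\hat\mu_9=\frac{\sqrt2}{15}\,(11,5).
\]
The estimated reward and the estimated transition mass of action $a$ therefore both equal $m_a$, where $m_1=9/10$ and $m_2=16/15$. For $\gamma<15/16$, the operator $\hT_9$ is a monotone contraction, so the estimated model has an unambiguous optimal Q function:
\[
\hQ_9(a)=\frac{m_a}{1-16\gamma/15},\qquad\Delta(\hQ_9)=\frac{1/6}{1-16\gamma/15}.
\]
As $\gamma$ increases to $15/16$, this gap tends to infinity. The threshold $2L^2\rho_9$ stays bounded, since $L\le16$ and $\rho_9$ is finite and independent of $\gamma$. For $\gamma$ close enough to $15/16$, GSS thus stops in round $9$ on this event and returns action $2$. \qed

\end{document}
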